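# A NECESSARY AND SUFFICIENT CONDITION FOR GUMBEL CONFIDENCE BANDS IN NONLINEAR REGRESSION ON A RANDOM WALK

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the maximum deviation of the local linear estimator in the model $Y_t=g(X_t)+\sigma(X_t)e_t$, where $(X_t)$ is a random walk whose steps have mean zero, unit variance and an arbitrary characteristic function $\varphi$. Li, Liu, Wang and Wu (2017) obtained a Gumbel limit for steps with a smooth density. We assume exogenous i.i.d. errors with enough moments, negligible bias, a range $o(\sqrt n)$, a symmetric and sufficiently smooth kernel, and a bandwidth proportional to $n^{-\beta}$, $0<\beta<1/2$. Their limit is then shown to hold if and only if $\omega^{1/\beta}|1-\varphi(\omega)|/\log^2\omega\to\infty$ as $\omega\to\infty$. Steps taking only two values can meet this condition. When it is violated, their asymptotic band of nominal error $\alpha\le1/2$ fails with probability at least $c/\log(1/\alpha)$ along a subsequence. With exact studentization, the criterion is the same without the logarithm. For Gaussian errors and regression functions with a Lipschitz derivative, we also determine the best polynomial rate for the width of any honest band.

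**Key words and phrases:** Diophantine approximation, Gumbel convergence, integrated process, local time, minimax lower bound, simultaneous confidence bands.

## 1. Introduction

Cointegration in the sense of Engle and Granger (1987) ties two integrated series together by a linear relation. Its nonparametric counterpart is the model

$$Y_t=g(X_t)+\sigma(X_t)e_t,\quad t=1,\dots,n,\tag{1.1}$$

with an integrated regressor $(X_t)$. Kernel methods can recover $g$ because a unit interval near the origin receives about $\sqrt n$ observations. These observations must also be spread evenly, down to the scale of the bandwidth.

Even spreading is usually secured by a smoothness assumption on the innovations of $(X_t)$, expressed through their characteristic function $\varphi$. The local time limit theorems of Jeganathan (2004) use conditions such as Cramér's, $\limsup_{\omega\to\infty}|\varphi(\omega)|<1$. Wang and Phillips (2009) and Chan and Wang (2014) work with an integrable $\varphi$. The uniform local time law and the uniform rates of Duffy (2016, 2017) allow very general processes, but require some power of $|\varphi|$ to be integrable. Each of these assumptions excludes all discrete laws.

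Our concern is with simultaneous confidence bands (SCBs). Put $v_t=(X_t-x)/h$, $K_j(v)=v^jK(v)$ and $V_{nj}(x)=\sum_tK_j(v_t)$. The local linear estimator is

$$\widehat g_n(x)=\frac{\sum_tw_t(x)Y_t}{\sum_tw_t(x)},\qquad w_t(x)=K(v_t)V_{n2}(x)-K_1(v_t)V_{n1}(x).$$

Extending the theory of Bickel and Rosenblatt (1973), Li *et al* (2017) proved a Gumbel limit for

$$\Delta_n=\sup_{|x|\le B_n}\Big|V_n(x)\frac{\widehat g_n(x)-g(x)}{\sigma(x)}\Big|,\qquad V_n(x)=\frac{\sum_tw_t(x)}{V_{n2}(x)\big[\sum_tK^2(v_t)\big]^{1/2}}.\tag{1.2}$$

Their paper is the closest to ours. It assumes $\int(1+|\omega|)|\varphi(\omega)|d\omega<\infty$.

We determine how far this assumption can be weakened. For a random walk, a bandwidth proportional to $n^{-\beta}$ and the regularity conditions of Section 2, the Gumbel limit is equivalent to

$$\omega^{1/\beta}|1-\varphi(\omega)|\big/\log^2\omega\to\infty\quad\text{as }\omega\to\infty.\tag{D}$$

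The uniform local time law and the usual uniform convergence rate already hold under the weaker condition

$$\omega^{1/\beta}|1-\varphi(\omega)|\to\infty\quad\text{as }\omega\to\infty.\tag{D0}$$

Hence there are regressors for which the design is asymptotically uniform in every window and the band is nevertheless invalid.

For discrete laws these conditions are Diophantine. Arithmetic conditions are known to govern local limit theorems (Breuillard, 2005), Edgeworth corrections (Bobkov, 2018) and the equidistribution of random walks on the circle (Berkes and Borda, 2023). Here the walk is null recurrent, and its occupation measure must be controlled in polynomially many windows with no loss of a logarithm.

Section 2 states the two limit theorems. Section 3 turns them into feasible SCBs and gives a lower bound that applies to every band. Section 4 works out two-valued innovations. The proofs occupy Section 5, and Section 6 concludes. The supporting propositions are proved in the appendices.

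## 2. Main results

The letters $c,C$ denote positive constants that may differ between occurrences. We use the following conditions.

**(A1) [Regressor process]** $X_t=\sum_{j=1}^t\sum_{i\ge0}\phi_i\eta_{j-i}$, where the $\eta_j$ are i.i.d. with mean zero, variance one and characteristic function $\varphi$. The coefficients satisfy $|\phi_i|\le Ce^{-ci}$ and $\sum_i\phi_i=1$. The *random walk case* is $X_t=S_t=\eta_1+\dots+\eta_t$.

**(A2) [Regression function]** For some $g_0\ge0$, $|g'(y)-g'(x)|\le g_0(x)|y-x|$ whenever $|y-x|\le c$.

**(A3) [Range and Bandwidth]** $1\le B_n=o(\sqrt n)$, $h=h_0n^{-\beta}$ with $h_0>0$ and $0<\beta<1/2$, and $nh^{10}\sup_{|x|\le2B_n}g_0^4(x)=O(\log^{-8}n)$.

**(A4) [Errors]** The $e_t$ are i.i.d. and independent of $(\eta_j)$, with mean zero, variance one and $\mathsf E|e_1|^q<\infty$ for some $q>4/(1-2\beta)$. Also $\inf\sigma>0$, and $|\sigma(x+y)-\sigma(x)|\le C|y|\sigma(x)$ for $|y|\le c$.

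**(A5) [Kernel]** $K\not\equiv0$ is continuous, even, non-negative and supported in $[-A,A]$. For an integer $k\ge2$ with $(4k-2)\beta>1$, its $k$th distributional derivative is a finite signed measure.

**Remark 1.** Condition (A1) asks only for two moments of the innovations, and $\sum\phi_i=1$ is a choice of units. The order $o(\sqrt n)$ is the largest possible for a deterministic range (Duffy, 2017). The biweight kernel has $k=3$ and so covers all $\beta\in(1/10,1/2)$, the range allowed by Li *et al* (2017). The Epanechnikov kernel has $k=2$ and covers $\beta>1/6$. Our setting is narrower than theirs in three respects: they allow any summable filter, kernels that are merely Lipschitz and possibly asymmetric, and bandwidths that are not powers of $n$.

Let $N=2B_n/h$, $\kappa_2=\int(K')^2/(2\int K^2)$ and

$$d_n=(2\log N)^{1/2}+(2\log N)^{-1/2}\log\frac{\kappa_2^{1/2}}{\pi\sqrt2},\qquad\mathcal G_n=(2\log N)^{1/2}(\Delta_n-d_n).$$

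If $\widehat g_n$ is undefined somewhere in $[-B_n,B_n]$, we set the maximum deviation to $+\infty$ and count the band as having failed.

**Theorem 1.** *Assume (A1)–(A5).*

*(i) If (D) holds, then $\mathsf P(\mathcal G_n\le z)\to e^{-2e^{-z}}$ for every real $z$.*

*(ii) In the random walk case, if (D) fails, then there is $c>0$ such that*

$$\limsup_{n\to\infty}\mathsf P(\mathcal G_n>z)\ge c/z\quad\text{for all }z\ge1.\tag{2.1}$$

*Thus, for a random walk, (D) is necessary and sufficient for the limit in (i).*

The normalization $V_n(x)$ is not an exact studentization. Put

$$b(x)=\frac{V_{n1}(x)}{V_{n2}(x)},\qquad a_t(x)=\frac{K(v_t)[1-b(x)v_t]}{[\sum_iK^2(v_i)]^{1/2}},\qquad s_n^2(x)=\sum_ta_t^2(x).$$

Then $V_n(x)=\sum_ta_t(x)$ and $V_n(x)\widehat g_n(x)=\sum_ta_t(x)Y_t$. Define $\widetilde{\mathcal G}_n$ in the same way as $\mathcal G_n$, with $V_n/s_n$ in place of $V_n$.

**Theorem 2.** *Assume (A1)–(A5).*

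*(i) If (D0) holds, then $\mathsf P(\widetilde{\mathcal G}_n\le z)\to e^{-2e^{-z}}$ for every real $z$, and*

$$\sup_{|x|\le B_n}|\widehat g_n(x)-g(x)|/\sigma(x)=O_P\big[(nh^2)^{-1/4}\log^{1/2}n\big].\tag{2.2}$$

*(ii) In the random walk case, if (D0) fails, there are a subsequence of sample sizes and points $x_n\in[0,1]$ such that $[x_n-Ah,x_n+Ah]$ contains no observation with probability bounded away from zero.*

**Remark 2.** When (D0) holds and (D) fails, the estimator exists on the whole interval with probability tending to one. The bound (2.1) then owes nothing to our convention about undefined estimators. Its cause is a frequency of order $1/h$ at which $\varphi$ is close to one. Such a frequency leaves a faint ripple in the design, which changes $s_n^2(x)$ by an amount of order at least $1/\log n$. This is the scale to which the Gumbel limit is sensitive.

## 3. Construction of SCBs

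As in Li *et al* (2017), we estimate the variance function by

$$\widehat\sigma_n^2(x)=\sum_t[Y_t-\widehat g_n(X_t)]^2K(v_t)\Big/\sum_tK(v_t).$$

**Proposition 1.** *Under (A1)–(A5) and (D0), $\sup_{|x|\le B_n}|\widehat\sigma_n(x)/\sigma(x)-1|=o_P(1/\log n)$.*

Under (D0) both maximum deviations are $O_P(\log^{1/2}n)$, so estimating $\sigma$ changes $\mathcal G_n$ and $\widetilde{\mathcal G}_n$ by $o_P(1)$. Let $z_\alpha=-\log[-\frac12\log(1-\alpha)]$ and consider the bands

$$\widehat g_n(x)\pm l_\alpha(x),\qquad l_\alpha(x)=\big[d_n+z_\alpha(2\log N)^{-1/2}\big]\widehat\sigma_n(x)/V_n(x),\tag{3.1}$$

$$\widehat g_n(x)\pm s_n(x)\,l_\alpha(x).\tag{3.2}$$

The first is that of Li *et al* (2017), and its coverage tends to $1-\alpha$ under (D). For a random walk violating (D), the upper limit of its failure probability is at least $c/\log(1/\alpha)$ for every $\alpha\le1/2$. The coverage of the second band tends to $1-\alpha$ under (D0).

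We next ask what an arbitrary construction could achieve. Define

$$\gamma=\limsup_{\omega\to\infty}\frac{\log(1/|1-\varphi(\omega)|)}{\log\omega}\in[0,\infty],\qquad\varrho^*=\min\{1/5,\ 2/\gamma\}.$$

Call a sequence of bands on $[-B_n,B_n]$ *honest* if its coverage, minimized over all $g$ whose derivative is 1-Lipschitz, has lower limit at least $1-\alpha$. The bands may use knowledge of $\varphi$.

**Theorem 3.** *Consider the random walk case of (A1), with $\sigma\equiv1$ and i.i.d. standard normal errors independent of the regressor. Let $1\le B_n=o(\sqrt n)$ and $0<\alpha<1/2$. For $0<\varrho<\varrho^*$ there are honest bands of maximal width $O_P(n^{-\varrho})$. For $\varrho>\varrho^*$ there are none, even if the width is assessed only at $g=0$.*

## 4. Examples

**Example 1.** Let $\eta_1$ be a standardized Bernoulli variable with success probability $p\in(0,1)$. Write $\varsigma^2=p(1-p)$, and let $\|y\|$ be the distance from $y$ to the nearest integer. Then $\varphi(\varsigma\omega)=e^{-ip\omega}(1-p+pe^{i\omega})$. Put $\rho=|1-\varphi|^{1/2}$ and $\omega=2\pi j+v$, with $j$ an integer and $|v|\le\pi$. We have

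$$\rho^2(\varsigma\omega)\ge1-|\varphi(\varsigma\omega)|\ge cv^2,\qquad\rho^2(2\pi j\varsigma)\asymp\|jp\|,\qquad|\rho(\varsigma\omega)-\rho(2\pi j\varsigma)|\le|v|.$$

The last bound uses the subadditivity in Lemma A.1. Hence $|1-\varphi(\varsigma\omega)|\asymp\|jp\|+v^2$. Under (A2)–(A5), the Gumbel limit for $\mathcal G_n$ therefore holds for this walk exactly when

$$j^{1/\beta}\|jp\|/\log^2j\to\infty\quad\text{as }j\to\infty.$$

This is true for every $\beta<1/2$ when $p$ is an algebraic irrational (by Roth's theorem), and for almost every $p$. Cramér's condition fails for every $p$.

**Example 2.** Choose the partial quotients of $p$ recursively so that the denominators of its convergents satisfy $q_{i+1}\asymp q_i^{1/\beta}/\log^2q_i$. Recall that $\|q_ip\|\asymp1/q_{i+1}$, and that $\|jp\|\ge\|q_ip\|$ for $1\le j<q_{i+1}$. So (D0) holds, while (D) fails along $j=q_i$. For this coin, (2.2) holds and the band (3.2) is asymptotically exact, but (3.1) undercovers along a subsequence for every small $\alpha$.

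For a general irrational $p$ we have $\gamma=\mu-1$, where $\mu\in[2,\infty]$ is the irrationality exponent of $p$. Thus $\varrho^*=\min\{1/5,2/(\mu-1)\}$, and every value in $[0,1/5]$ occurs. If $p$ is a Liouville number, no honest band shrinks at a polynomial rate.

## 5. Proofs of the main results

Put $m=\sqrt nh$ and $H(F,x)=m^{-1}\sum_{t=1}^nF[(X_t-x)/h]$. For fixed $z$, let

$$u=d_n+z(2\log N)^{-1/2},\qquad\Psi(u)=\frac{\kappa_2^{1/2}}{\pi\sqrt2}e^{-u^2/2}.$$

Then $N\Psi(u)\to e^{-z}$ and $u^2\asymp\log n$. Let $r(y)=\int K(v)K(v+y)dv/\int K^2$. This function is non-negative, $r(y)=1-\kappa_2y^2+o(y^2)$, and $1-r(y)\asymp y^2$ on $[-2A,2A]$. Finally, define

$$f(v)=\Big(\frac{vK(v)}{\int K_2},\ \frac{vK^2(v)}{\int K^2}\Big)^{\!\top},\qquad\xi(x)=H(f,x).$$

We use four propositions, proved in Appendix B. The first three assume (A1)–(A5).

**Proposition 2.** *Under (D0), there are random variables $\Lambda_n\xrightarrow dL$, with $L$ distributed as $|\mathsf N(0,1)|$, such that $H(1_I,x)-\Lambda_n|I|=o_P(1)$ uniformly over $|x|\le B_n$ and intervals $I\subset[-3A,3A]$.*

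**Proposition 3.** *Under (D), for every $C>0$,*

$$\frac1{2B_n}\int_{-B_n}^{B_n}\exp\big(C|\xi(x)|^2\log n\big)dx\xrightarrow P1.$$

**Proposition 4.** *In the random walk case, suppose that (D0) holds and (D) fails. Then there are a subsequence of sample sizes, numbers $\theta\ge c/\log n$ and a positive definite matrix $\Sigma$ such that, for every sequence $|x_n|\le B_n$,*

$$\big(\Lambda_n,\theta^{-1/2}\xi(x_n)\big)\xrightarrow d(L,L^{1/2}\mathcal Z),$$

*where $\mathcal Z\sim\mathsf N(0,\Sigma)$ is independent of $L$.*

**Proposition 5.** *Let $\widetilde G_n$ be continuous centered Gaussian processes of unit variance on $[-B_n,B_n]$. Suppose that their correlations satisfy*

$$1-r_n(x,x+yh)=[1+o(1)][1-r(y)]\ \ (|y|\le2A),\qquad r_n(x,x+yh)=0\ \ (|y|\ge2A),\tag{5.1}$$

*uniformly in $x$ and $y$. Then $\mathsf P(\sup|\widetilde G_n|\le u)\to e^{-2e^{-z}}$. Moreover, for large $n$, every interval $I$ of length at most $h/u$ and every $u'\in[u/2,u]$ satisfy*

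$$\mathsf P\big(\sup\nolimits_I|\widetilde G_n|>u'\big)\le Cu^{-1}e^{-u'^2/2}.\tag{5.2}$$

**Proof of Theorem 2(i).** All estimates are uniform in $|x|\le B_n$. Integrating Proposition 2 over level sets gives

$$H(F,x)=\Lambda_n\int F+o_P(1),\tag{5.3}$$

uniformly over functions $F$ supported in $[-3A,3A]$ with total variation at most $C$. Hence $b=o_P(1)$ and $s_n=1+o_P(1)$, while $V_n/\sqrt m$ and its reciprocal are $O_P(1)$.

*Gaussian approximation.* Arrange the observations by increasing $X_t$, breaking ties by time. The rearranged errors are i.i.d. and independent of the regressor. By Komlós, Major and Tusnády (1976) and Major (1976), the first $n$ partial sums of standardized i.i.d. variables with $q>2$ moments can be coupled with those of standard normal variables, with maximal error $o_P(n^{1/q})$. Call these normal variables $e_t^*$. They can be taken independent of the regressor. Put

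$$G_n(x)=\sum_ta_t(x)e_t^*,\qquad\widetilde G_n=G_n/s_n.$$

In the new order, the weights $a_t(x)$ have total variation $O_P(m^{-1/2})$. The weights $a_t(x)[\sigma(X_t)/\sigma(x)-1]$ have total variation $O_P(hm^{-1/2})$. Both are carried by $O_P(m)$ consecutive indices, and sums of errors over such stretches are uniformly $O_P[(m\log n)^{1/2}]$. Also $\sum_ta_t(x)v_t=0$, so the bias contributes $O_P[\sqrt mh^2g_0(x)]$. Summation by parts now yields

$$V_n(x)\frac{\widehat g_n(x)-g(x)}{\sigma(x)}-G_n(x)=O_P\Big(\frac{n^{1/q}}{\sqrt m}+h\log^{1/2}n+\log^{-2}n\Big)=o_P(1/u).\tag{5.4}$$

*The correlations.* Given the regressor, $r_n(x,x+yh)$ is the cosine of the angle between $\pi_0$ and $\pi_y$ for the inner product $H(\pi\pi',x)/\Lambda_n$, where

$$\pi_y(v)=K(v-y)-b(x+yh)K_1(v-y).$$

For $0<|y|\le2A$, the quotients $[K_j(\cdot-y)-K_j]/y$, $j=0,1,2$, and $[f(\cdot-y)-f]/y$ have integral zero and uniformly bounded variation. By (5.3),

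$$|b(x+yh)-b(x)|+|\xi(x+yh)-\xi(x)|=o_P(1)|y|.\tag{5.5}$$

So the Gram matrix of $\pi_0$ and $(\pi_y-\pi_0)/y$ differs by $o_P(1)$ from the Lebesgue Gram matrix of $K$ and $[K(\cdot-y)-K]/y$. Their determinants are

$$\|\pi_0\|^2\|\pi_y\|^2(1-r_n^2)/y^2\quad\text{and}\quad\Big(\int K^2\Big)^2[1-r^2(y)]/y^2.$$

The second is bounded away from zero, and $r_n=r+o_P(1)$ with $r\ge0$. This gives the first part of (5.1) in probability. The second part holds because the weights have disjoint supports.

Apply Proposition 5 conditionally on the regressor and use (5.4). This proves the Gumbel limit, and (2.2) follows from the order of $V_n/s_n$. □

**Proof of Theorem 2(ii).** Let $\tau$ be the first $t$ with $\cos(\omega S_t)\le0$. For any integer $t_0$,

$$1-\mathsf Ee^{i\omega S_{\tau\wedge t_0}}=[1-\varphi(\omega)]\,\mathsf E\sum_{0\le t<\tau\wedge t_0}e^{i\omega S_t}.$$

Taking real parts gives

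$$\mathsf P(\tau\le t_0)\le t_0|1-\varphi(\omega)|.\tag{5.6}$$

Choose frequencies $\omega\to\infty$ with $\omega^{1/\beta}|1-\varphi(\omega)|$ bounded, and sample sizes with $Ah\omega\to1$. Then $n|1-\varphi(\omega)|\le C$. For large $n$, the window about $x_n=\pi/\omega$ lies in $[0,1]\cap\{y:\cos(\omega y)\le0\}$. By (5.6), it is visited up to time $\epsilon n$ with probability at most $C\epsilon$. By Donsker's theorem and the arcsine law, the walk avoids $[0,1]$ during $[\epsilon n,n]$ with probability at least $(2/\pi)\sqrt\epsilon-o(1)$. The difference is positive for small $\epsilon$. □

**Proof of Theorem 1(i).** Let $Q(y_1,y_2)=y_1(\kappa_0y_1-2y_2)$, where $\kappa_0=\int K_1^2/\int K^2$. Expanding the square in $s_n^2$ and using (5.3), we obtain under (D0)

$$s_n^2(x)-1=\Lambda_n^{-2}\big[Q(\xi(x))+o_P(1)|\xi(x)|^2\big],\tag{5.7}$$

uniformly in $x$. We may restrict attention to the event $R^{-1}\le\Lambda_n\le R$, with $R$ large. Then $|s_n^2-1|\le C|\xi|^2$ outside an event of vanishing probability.

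Divide $[-B_n,B_n]$ into $\lceil Nu\rceil$ equal cells. By (5.5), $u|\xi|$ oscillates by $o_P(1)$ on each cell, uniformly. Fix $\epsilon>0$, and call a cell bad if $u|\xi|>2\epsilon$ somewhere in it.

Apply (5.2) with $u'=u/\max(1,\sup s_n)$, the supremum being over the cell. The conditional probability that $|G_n|$ or $|\widetilde G_n|$ exceeds $u$ on the cell is at most $C(Nu)^{-1}\exp(Cu^2|\xi(x)|^2)$, for any $x$ in that cell. The sum over bad cells is therefore at most

$$\frac C{B_n}\int_{-B_n}^{B_n}e^{Cu^2|\xi(x)|^2}1\{u|\xi(x)|>\epsilon\}dx\le\frac{C_\epsilon}{B_n}\int_{-B_n}^{B_n}\big(e^{Cu^2|\xi(x)|^2}-1\big)dx.$$

This is $o_P(1)$ by Proposition 3. On the other cells $|s_n-1|\le C\epsilon^2/u^2$. Hence, up to $o_P(1)$, the conditional probability of $\{\sup|G_n|\le u\}$ lies between those of $\{\sup|\widetilde G_n|\le u\mp C\epsilon^2/u\}$. Use Proposition 5, let $\epsilon\to0$, and apply (5.4). □

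**Proof of Theorem 1(ii).** If (D0) fails, the claim follows from Theorem 2(ii). Otherwise work along the subsequence of Proposition 4. The constants below do not depend on $z$.

Let $x$ be uniform on $[-B_n,B_n]$ and independent of the data. By (5.7) and Proposition 4,

$$[s_n^2(x)-1]/\theta\xrightarrow dQ(\mathcal Z)/L.$$

We have $\theta u^2\ge c$, $\mathsf P(Q(\mathcal Z)>1)>0$, and $\mathsf P(L<y)\ge cy$ for $0<y\le1$. So for $z\ge1$ and large $n$, the set

$$\mathcal A=\{|x|\le B_n:\ s_n^2(x)>1+3z/u^2\}$$

occupies an expected fraction at least $2c/z$ of the interval. As this fraction is at most one, it is at least $c/z$ with probability at least $c/z$. On that event, some translate of the lattice $(h/u)\mathbb Z$ has at least $cNu/z$ points in $\mathcal A$.

Condition on the regressor. Let $\mathcal C$ count the lattice points in $\mathcal A$ at which $\widetilde G_n$ exceeds $u'=u(1+3z/u^2)^{-1/2}$. If $\mathcal C>0$, then $\sup|G_n|>u$. Write $\bar\Phi$ for the standard normal tail. Since $u'^2=u^2-3z+o(1)$,

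$$\mathsf E\mathcal C\ge cNu\,\bar\Phi(u')/z\ge c\,e^{z/2}/z.$$

For two lattice points $i$ steps apart, with $i\le2Au$, (5.1) gives $1-r_n\ge ci^2/u^2$. Considering the sum of the two variables, we see that both exceed $u'$ with probability at most

$$\bar\Phi\big(u'\sqrt{2/(1+r_n)}\big)\le\bar\Phi(u')e^{-u'^2(1-r_n)/4}\le\bar\Phi(u')e^{-ci^2}.$$

More distant points are independent. Thus $\mathrm{Var}\,\mathcal C\le C\,\mathsf E\mathcal C$, and Chebyshev's inequality gives $\mathsf P(\mathcal C=0)\le Cze^{-z/2}\le1/2$ for large $z$. By (5.4), $\limsup_n\mathsf P(\mathcal G_n>z-1)\ge c/z$ for large $z$. Monotonicity in $z$ gives (2.1). □

**Proof of Proposition 1.** The proof of (2.2) applies on $[-2B_n,2B_n]$. Thus, uniformly over $|x|\le B_n$ and $t$ with $K(v_t)>0$,

$$[Y_t-\widehat g_n(X_t)]/\sigma(x)=[1+O(h)]\big\{e_t+O_P[(\log n/m)^{1/2}]\big\}.$$

Apply the coupling and summation by parts used for (5.4) to $e_t^2-1$, which has $q/2>2$ moments. This gives

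$$\sup_{|x|\le B_n}\Big|\sum_tK(v_t)(e_t^2-1)\Big|=O_P\big[n^{2/q}+(m\log n)^{1/2}\big]=O_P(mn^{-c}).$$

By (5.3) and the triangle inequality for the weighted Euclidean norm, $\widehat\sigma_n/\sigma=1+O_P(n^{-c})$ uniformly. □

**Proof of Theorem 3.** If $0<\varrho<\varrho^*$, take $\beta=\varrho/2$ and an infinitely differentiable kernel. Then $\beta<1/10$ and (D0) holds. Apply Theorem 2 to the pure noise model. With probability tending to one all weights are non-negative, so the bias is at most $A^2h^2$ for every admissible $g$. Hence the band $\widehat g_n\pm(us_n/V_n+A^2h^2)$, with $z=z_\alpha$, is honest and has width $O_P(h^2)$.

For the converse we use a two-point argument, as in Low (1997). For any $x_0$ and $\epsilon>0$, there is a function $g_1$ supported in $[x_0-\epsilon,x_0+\epsilon]$, with 1-Lipschitz derivative and $g_1(x_0)=\epsilon^2/4$. Suppose that, along a subsequence, $x_0\in[0,1]$, $\epsilon^2n^\varrho\to\infty$, and the total variation distance between the laws under $0$ and $g_1$ tends to zero. Under $g=0$, an honest band then covers both functions with probability at least $1-2\alpha-o(1)$, so its width is not $O_P(n^{-\varrho})$.

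If $\varrho>2/\gamma$, pick $\gamma'\in(2/\varrho,\gamma)$ and frequencies $\omega\to\infty$ with $\omega^{\gamma'}|1-\varphi(\omega)|\to0$. Take $n=\lceil\omega^{\gamma'}\rceil$, $x_0=\pi/\omega$ and $\epsilon=1/\omega$. By (5.6), the support of $g_1$ is unvisited with probability tending to one, which suffices.

In the remaining case $\gamma<\infty$ and $\varrho>1/5$. Take $\epsilon=n^{-\beta'}$ with $1/10<\beta'<\varrho/2$. By Lemma A.2, some subinterval of $[0,1]$ of length $2\epsilon$ has at most $C\epsilon\sqrt n$ expected visits. With $g_1$ supported there, the Kullback–Leibler divergence is at most $C\epsilon^5\sqrt n\to0$. Pinsker's inequality completes the proof. □

## 6. Conclusion

Under (A1)–(A5), a random walk regressor falls into one of three classes. If (D) holds, the Gumbel band of Li *et al* (2017) is valid. If only (D0) holds, their limit fails and exact studentization restores it. Otherwise the estimator is undefined with non-vanishing probability along a subsequence. Our necessity statements concern random walks only, since a linear filter may itself smooth a discrete innovation. The exact criterion for a given non-trivial filter remains open.

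## Appendix A. Technical lemmas

In the appendices we assume $\varphi(\omega)\ne1$ for $\omega\ne0$. This follows from (D0), or from $\gamma<\infty$, because the zeros of $1-\varphi$ form a group. Put $\nu=1/(2\beta)$, so that $h^{-\nu}\asymp\sqrt n$. By (A5) we can fix $\epsilon_1>0$ such that $\nu_\pm=\nu\pm\epsilon_1$ satisfy $1<\nu_-<\nu_+<2k-1$. Define

$$\rho(\omega)=|1-\varphi(\omega)|^{1/2},\qquad\delta(T)=\min_{1\le\omega\le T}\rho(\omega)(\omega/T)^{\nu_-}.$$

Then

$$T^\nu\delta(T)=\min_{1\le\omega\le T}\omega^\nu\rho(\omega)(T/\omega)^{\epsilon_1}.\tag{A.1}$$

Splitting the minimum at $\sqrt T$ shows that $T^\nu\delta(T)\to\infty$ under (D0), and that $T^\nu\delta(T)/\log T\to\infty$ under (D).

Write $\hat F(\omega)=\int F(y)e^{-i\omega y}dy$, and call the support of $\hat F$ the spectrum of $F$. Fix an even Schwartz function $\chi$ with $1_{[-1,1]}\le\hat\chi\le1_{[-2,2]}$, and put $\chi_T(y)=T\chi(Ty)$. For $t\le n$ define

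$$\ell_T(t,x)=\frac1{\sqrt n}\sum_{s=1}^t\chi_T(S_s-x),\qquad\ell_T^*(t)=\frac T{\sqrt n}\sup_x\#\{0\le s\le t:\ x\le S_s\le x+1/T\}.$$

For $T\le T'\le4T$,

$$\frac1{\sqrt n}\sum_{s=0}^t|\chi_{T'}(S_s-x)|\le C\ell_T^*(t),\qquad\ell_T^*(t)\le C\sup_x|\ell_T(t,x)|+\frac T{\sqrt n}.\tag{A.2}$$

The first bound follows from the decay of $\chi$. For the second, use $\chi^+(y)=8y^{-2}\sin^2(y/2)$. It dominates $1_{[0,1]}$ and has spectrum $[-1,1]$, so $\chi^+=\chi^+*\chi$.

**Lemma A.1.** *For any distribution, $\rho$ is even and subadditive. Under the present assumptions $\rho(\omega)\le|\omega|$, and $\rho(\omega)\ge c|\omega|$ on $[-2,2]$. For $T\ge1$, $\delta=\delta(T)$ and $y\ge\delta$,*

$$\mathrm{Leb}\{|\omega|\le T:\rho(\omega)\le y\}\le Cy(y/\delta)^{1/\nu_-},\qquad\int_1^T\rho^{-2}\le C/\delta.$$

*Proof.* With $\psi=1-\varphi$, we have

$$\psi(\omega)+\psi(\omega')-\psi(\omega+\omega')=\mathsf E(1-e^{i\omega\eta_1})(1-e^{i\omega'\eta_1}).$$

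The modulus of the right side is at most $2\rho(\omega)\rho(\omega')$, which gives subadditivity. The linear bounds follow from $|\psi(\omega)|\le\omega^2/2$, from $\psi(\omega)\sim\omega^2/2$ at zero, and from the absence of other zeros.

If $\omega,\omega'\in[0,T]$ both lie in the level set, then $\rho(\omega-\omega')\le2y$. So either $|\omega-\omega'|\le Cy$, or $|\omega-\omega'|\ge T(\delta/2y)^{1/\nu_-}$. Covering $[0,T]$ by intervals of half the latter length proves the first estimate. Since $\rho\ge\delta$ on $[1,T]$, the integral is at most $C\int_\delta^\infty y^{-2}(y/\delta)^{1/\nu_-}dy\le C/\delta$. □

**Lemma A.2.** *The expected number of visits of $S_0,\dots,S_n$ to any unit interval is at most $C\sqrt n$. Let $W$ be a Brownian motion with local time $\mathcal L$. Jointly with $S_{\lfloor n\cdot\rfloor}/\sqrt n\Rightarrow W$, and for finitely many $a\in[0,1]$, we have $\ell_1(\lfloor na\rfloor,\sqrt n\,\cdot)\Rightarrow\mathcal L(a,\cdot)$ locally uniformly. Also $\ell_1^*(n)=O_P(1)$.*

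*Proof.* For $t\le n$ and $|\omega|\le2$, we have $|\sum_{s=0}^t\varphi^s(\omega)|\le C/(n^{-1}+\omega^2)$. Fourier inversion applied to translates of $\chi^+$ proves the first claim.

Let $F=\chi(\cdot-x)-\chi(\cdot-x')$, so that $|\hat F(\omega)|\le2|\omega(x-x')|^{1/2}$. Uniformly in $y$ and $t\le n$,

$$\Big|\sum_{s=0}^t\mathsf EF(y+S_s)\Big|\le C|x-x'|^{1/2}n^{1/4},\qquad\sum_{s=0}^t\mathsf E|F(y+S_s)|\le C\sqrt n.$$

By the Markov property, the second moment of $\sum_{s=0}^tF(y+S_s)$ is at most twice the product of these bounds.

The John–Nirenberg inequality (Garsia, 1973) states that an adapted sequence with $Z_0=0$ and $\mathsf E(|Z_t-Z_{s-1}|\mid\mathcal F_s)\le D$ for $1\le s\le t$ satisfies $\mathsf EZ_t^8\le CD^8$. Hence

$$\mathsf E|\ell_1(t,\sqrt nv)-\ell_1(t,\sqrt nv')|^8\le C|v-v'|^2.$$

As $\mathsf E|\ell_1(t,0)|\le C$, Kolmogorov's criterion gives tightness. For smooth compactly supported $F$,

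$$\int F(v)\ell_1(t,\sqrt nv)dv=n^{-1}\sum_{s=1}^tF(S_s/\sqrt n)+o(1),$$

so the occupation formula identifies the limit. Finally, $\max_s|S_s|=O_P(\sqrt n)$, and $\ell_1(n,x)=O(n^{-1/2})$ for $|x|\ge\max_s|S_s|+\sqrt n$. The last claim now follows from (A.2). □

**Lemma A.3.** *Let $F\in L^2$ be real and continuous. Suppose that $|\hat F|\le1$ and that $\hat F$ vanishes outside a set $E\subset\{1\le|\omega|\le2T\}$. Put $J=\int_E\rho^{-2}$. Then there are martingales $M_t(x)$, with increments bounded by $2J$, such that*

$$\Big|\sum_{s=1}^tF(S_s-x)-M_t(x)\Big|\le2J,\qquad\langle M(x)\rangle_t=\sum_{s=0}^{t-1}\Gamma(S_s-x)\le C\sqrt nJ\,\ell_T^*(t-1).$$

*Here $\Gamma\ge0$, $\Gamma=\Gamma*\chi_{4T}$ and*

$$\int\Gamma=\frac1{2\pi}\int|\hat F|^2\,\frac{1-|\varphi|^2}{\rho^4}\le J.\tag{A.3}$$

*Proof.* Define $U$ by $\hat U=\hat F/(1-\varphi)$, and let $PU(y)=\mathsf EU(y+\eta_1)$. Then $U-PU=F$ and $|U|\le J$. Take

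$$M_t(x)=\sum_{s=1}^t[U(S_s-x)-PU(S_{s-1}-x)],\qquad\Gamma=P(U^2)-(PU)^2.$$

The first bound follows by telescoping. Plancherel's identity and $1-|\varphi|^2\le2\rho^2$ give (A.3). The spectrum of $\Gamma$ lies in $[-4T,4T]$, so $\Gamma=\Gamma*\chi_{4T}$, and (A.2) bounds the bracket. □

The next lemma avoids a union bound over windows, which would cost a logarithm.

**Lemma A.4.** *Assume (D0), and let $T=2^j/h$ with $j\ge0$ fixed. Then*

$$\max_{t\le n}\sup_x|\ell_T(t,x)-\ell_1(t,x)|=o_P(1),\qquad\ell_T^*(n)\le C_0\ell_1^*(n)+o_P(1),$$

*where $C_0$ does not depend on $j$.*

*Proof.* Fix an integer $l$ with $l(1-1/\nu_-)>2$. Put $\delta=\delta(2lT)$ and $\vartheta=1/(\delta\sqrt n)$, so that $\vartheta\to0$. Write $\chi_T-\chi_1=\sum_{i\ge0}F_i$, where $\hat F_i$ is the restriction of the Fourier transform to $\{2^i\delta\le\rho<2^{i+1}\delta\}$. By Lemma A.1, Lemma A.3 applies to $F_i$ with

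$$J\le C\sqrt n\,\vartheta_i,\qquad\vartheta_i=\vartheta\,2^{-i(1-1/\nu_-)}.$$

Let $M^i$ be the corresponding martingale. Fix $R\ge1$, and let $\tau=n\wedge\min\{t:\ell_T^*(t)>R\}$. Then

$$\sup_x\langle M^i(x)\rangle_\tau\le CRn\vartheta_i,\qquad\int\langle M^i(x)\rangle_\tau dx\le Cn^{3/2}\vartheta_i.$$

Rosenthal's inequality (Hall and Heyde, 1980, Theorem 2.12) bounds $\mathsf EM^{2l}$ by $C\mathsf E\langle M\rangle^l+C\sum\mathsf E(\Delta M)^{2l}$. The squared increments are at most $Cn\vartheta_i$, so

$$\mathsf E\int M_\tau^i(x)^{2l}dx\le C_R(n\vartheta_i)^{l-1}\,\mathsf E\int\langle M^i(x)\rangle_\tau dx\le C_R\sqrt n\,(n\vartheta_i)^l.$$

By the subadditivity of $\rho$, the function $x\mapsto M_\tau^i(x)^l$ has spectrum in $\{|\omega|\le2lT:\rho(\omega)\le l2^{i+1}\delta\}$. By Lemma A.1 this set has measure at most $C4^i\delta$. Fourier inversion and the Cauchy–Schwarz inequality give the Nikol'skii-type bound $\sup_x(M^i_\tau)^{2l}\le C4^i\delta\int(M^i_\tau)^{2l}$. Therefore

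$$\mathsf E\sup_x\big|n^{-1/2}M_\tau^i(x)\big|^{2l}\le C_R4^i\vartheta^{-1}\vartheta_i^l.$$

Doob's inequality extends this to the maximum over $t\le\tau$. By the choice of $l$, the $L^{2l}$ norms sum over $i$ to $O(\vartheta^{(l-1)/(2l)})$. The boundary terms of Lemma A.3, divided by $\sqrt n$, sum to $O(\vartheta)$. This proves the first assertion for $t\le\tau$.

Now (A.2) gives $\ell_T^*(\tau)\le C_0\ell_1^*(n)+o_P(1)$. So $\mathsf P(\tau<n)\le\mathsf P(C_0\ell_1^*(n)>R-1)+o(1)$. Let $R\to\infty$ and use Lemma A.2. □

Decompose $f=f*\chi_h+\sum_{j\ge0}f^{[j]}$, where

$$f^{[0]}=f*(\chi_1-\chi_h),\qquad f^{[j]}=f*(\chi_{2^j}-\chi_{2^{j-1}})\quad(j\ge1).$$

Since $\int f=0$, in the random walk case

$$|H(f*\chi_h,x)|=\Big|\int f(v)\ell_1(n,x+hv)dv\Big|\le Ch\,\ell_1^*(n)\le Ch\,\ell_{1/h}^*(n).\tag{A.4}$$

Let $\Omega_R=\{\ell_{1/h}^*(n)\le R\}$. Let $\|Y\|_*=\inf\{a>0:\mathsf Ee^{|Y|^2/a^2}\le2\}$ be the sub-Gaussian norm.

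**Lemma A.5.** *In the random walk case, suppose that for some $\theta>0$,*

$$1/\delta(2^j/h)\le C\,2^{j\nu_+}\theta\sqrt n\quad\text{for all }j\ge0.\tag{A.5}$$

*Then $\|H(f^{[j]},x)1_{\Omega_R}\|_*\le C(R\theta)^{1/2}2^{-cj}$ for all $j\ge0$ and all real $x$.*

*Proof.* The $k$th derivative of $f$ is a finite measure, and $\chi_2-\chi_1$ is the $k$th derivative of a Schwartz function. Hence $\|f^{[j]}\|_{L^1}\le C2^{-jk}$. Each component of $H(f^{[j]},x)$ is thus $C2^{-jk}Y$, where $Y=n^{-1/2}\sum_sF(S_s-x)$ and $\|F\|_{L^1}\le1$. The spectrum of $F$ lies in $\{1\le|\omega|\le2T\}$ with $T=2^j/h$.

Put $R_j=2^jR$ and $\theta_j=2^{j\nu_+}\theta$. On $\Omega_R$ we have $\ell_T^*(n)\le R_j$. Since $F=F*\chi_{2T}$, we also have $|Y|\le CR_j$ there. Lemma A.3 applies with $J\le C\sqrt n\theta_j$.

Freedman's (1975) inequality states that $\mathsf P(|M|\ge y,\langle M\rangle\le v)\le2\exp[-y^2/(2v+2Dy)]$ when the increments are bounded by $D$. It gives

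$$\mathsf P(|Y|>y,\ \Omega_R)\le C\exp[-cy^2/(R_j\theta_j)]$$

for $C\theta_j\le y\le CR_j$. For $y>CR_j$ the left side is zero. For the remaining $y$ the exponent is bounded, so the inequality is trivial. Thus $\|Y1_{\Omega_R}\|_*\le C(R_j\theta_j)^{1/2}$. The lemma follows because $1+\nu_+<2k$. □

## Appendix B. Proofs of Propositions 2–5

**Proof of Propositions 2 and 3.** Put $\Lambda_n=\ell_1(n,0)$. By Lemma A.2, $\Lambda_n\xrightarrow d\mathcal L(1,0)$, which has the law of $|\mathsf N(0,1)|$. Moreover $\ell_1(n,x)=\Lambda_n+o_P(1)$ uniformly on any range of order $o(\sqrt n)$ about the origin.

*The random walk case.* Let $T=2^j/h$. For an interval $I'$ with endpoints $y_1,y_2$,

$$|1_{I'}-1_{I'}*\chi_T|(y)\le C\sum_{i=1,2}(1+T|y-y_i|)^{-2}.$$

Consequently

$$\Big|H(1_I,x)-\int_I\ell_T(n,x+hv)dv\Big|\le C2^{-j}\ell_T^*(n).$$

Apply Lemma A.4, then let $n\to\infty$ and $j\to\infty$. This proves Proposition 2.

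Under (D), the remark after (A.1) shows that (A.5) holds with some $\theta=o(1/\log n)$. By Lemma A.5 and (A.4), $\sup_x\|\xi(x)1_{\Omega_R}\|_*^2=o(1/\log n)$. Jensen's inequality gives

$$\sup_x\mathsf E\exp\big(C|\xi(x)|^21_{\Omega_R}\log n\big)\to1.\tag{B.1}$$

The exponential is at least one, and $\liminf_n\mathsf P(\Omega_R)\to1$ as $R\to\infty$. Proposition 3 follows from Markov's inequality.

*General filters.* Put $\tilde\phi_i=\sum_{j>i}\phi_j$ and $\zeta_t=\sum_{i\ge0}\tilde\phi_i\eta_{t-i}$. The Beveridge–Nelson decomposition is $X_t=S_t+\zeta_0-\zeta_t$. With $n_0=\lceil\log^2n\rceil$, uniformly in $n_0<t\le n$,

$$X_t=\zeta_0+S_{t-n_0}+Z_t+O_P(n^{-5}),\qquad Z_t=\sum_{i<n_0}(1-\tilde\phi_i)\eta_{t-i}.$$

The variable $Z_t$ is independent of the innovations up to time $t-n_0$. Its law $\mu_n$ has mean zero and variance $O(n_0)$.

Let $F$ be Lipschitz with compact support. Center each variable $F[(S_{t-n_0}+Z_t-x)/h]$ by its conditional mean given the innovations up to time $t-n_0$. Along each residue class modulo $n_0$, this gives bounded martingale differences whose bracket is at most $Cm\,\ell_{1/h}^*(n)$. Freedman's inequality on a grid of mesh $n^{-3}$ yields

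$$\sup_{|x|\le n}\Big|H(F,x+\zeta_0)-\int H^S(F,x-y)\mu_n(dy)\Big|=O_P\big[n_0(\log n/m)^{1/2}\big]=O_P(n^{-c}),\tag{B.2}$$

where $H^S$ is $H$ computed from the walk $(S_t)$.

We have $\sup_x|H^S(F,x)|=O_P(1)$, and the random walk case applies on the range $B_n+n^{1/4}$. So (B.2) gives $H(F,x)=\Lambda_n\int F+o_P(1)$ uniformly in $|x|\le B_n$. Bracketing indicators of intervals by finitely many Lipschitz functions proves Proposition 2. Proposition 3 follows from (B.2) with $F=f$, Jensen's inequality for $\mu_n$, and (B.1), since $\zeta_0$ is independent of $(S_t)$. □

**Proof of Proposition 4.**

*Step 1: choice of the sample sizes.* The components $\hat f_1,\hat f_2$ of $\hat f$ are entire, and purely imaginary on the real line. Their ratio $\hat f_2/\hat f_1$ is analytic near zero. If $\hat f(\omega)$ and $\hat f(2\omega)$ were linearly dependent for all small $\omega$, this ratio would be invariant under doubling and hence constant. Then $K^2$ would be a multiple of $K$, which is impossible for a continuous kernel of compact support. Fix $\omega_0>0$ such that $\hat f(\omega_0)$ and $\hat f(2\omega_0)$ are linearly independent.

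Let $D(\omega)=\omega^\nu\rho(\omega)$. By assumption $D(\omega)\to\infty$, while $D(\omega')\le C\log\omega'$ along some sequence $\omega'\to\infty$. As in the construction of Pólya peaks, let $\omega_*\ge1$ minimize $D(\omega)\exp(\epsilon_1|\log(\omega/\omega')|)$. Since $\inf_{\omega\ge1}D(\omega)>0$, we have $|\log(\omega_*/\omega')|=O(\log\log\omega')$. Thus $\omega_*\to\infty$ and $D(\omega_*)\le C\log\omega_*$. Minimality and the triangle inequality give

$$D(\omega)\ge D(\omega_*)\exp(-\epsilon_1|\log(\omega/\omega_*)|),\qquad\omega\ge1.$$

By (A.1), it follows that $T^\nu\delta(T)\ge D(\omega_*)\exp(-\epsilon_1|\log(T/\omega_*)|)$.

Choose $n$ so that $h\omega_*\to\omega_0$, and put $\theta=1/D(\omega_*)$. Then (A.5) holds, $\theta\to0$ and $\theta\ge c/\log n$. Also $\rho_*:=\rho(\omega_*)\asymp1/(\theta\sqrt n)\to0$.

*Step 2: the covariance.* Fix $j\ge0$ with $2^j>2\omega_0$, and let $T=2^j/h$. Apply Lemma A.3 componentwise to $F=h^{-1}\sum_{i\le j}f^{[i]}(\cdot/h)$, for which

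$$\hat F(\omega)=\hat f(h\omega)[\hat\chi(\omega/T)-\hat\chi(\omega)].$$

Now $\Gamma(y)$ is the covariance matrix of $U(y+\eta_1)$. Put

$$\Sigma_{n,j}=\frac1{\theta\sqrt n}\int\Gamma=\frac1{2\pi\theta\sqrt n}\int\hat F\hat F^*\,\frac{1-|\varphi|^2}{\rho^4}.$$

Since $|\hat f(\omega)|\le C(1+|\omega|)^{-k}$, a dyadic summation using (A.5) and Lemma A.1 bounds these matrices uniformly in $n$ and $j$.

For a lower bound, consider the intervals of radius $\rho_*$ about $\omega_*$ and $2\omega_*$. On them $\rho\le3\rho_*$. The function $\tilde\rho=(1-|\varphi|^2)^{1/2}$ is subadditive, by Lemma A.1 applied to $\eta_1-\eta_2$, and $\tilde\rho(\omega)\ge|\omega|/2$ near zero. So the points of either interval at which $\tilde\rho\le\rho_*/4$ lie within $\rho_*$ of one another. Each interval therefore contributes at least $c/\rho_*$ to $\int\tilde\rho^2/\rho^4$. On the two intervals $\hat F$ tends to $\hat f(\omega_0)$ and $\hat f(2\omega_0)$, respectively. Hence, for large $n$, the least eigenvalue of $\Sigma_{n,j}$ is at least a constant $c>0$ that does not depend on $j$.

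Pass to a diagonal subsequence along which $\Sigma_{n,j}\to\Sigma_j$ for every $j$. Let $\Sigma$ be a limit point of $(\Sigma_j)$; it is positive definite. These choices do not involve $x_n$.

*Step 3: the bracket.* The function $y\mapsto U(y+\eta_1)-PU(y)$ has Fourier transform $\hat F(\omega)[e^{i\omega\eta_1}-\varphi(\omega)]/[1-\varphi(\omega)]$. In $L^2(\mathsf P)$, the factor $e^{i\omega\eta_1}-\varphi(\omega)$ has norm at most $\sqrt2\rho$, and its derivative in $\omega$ has norm at most one. Also $|\varphi'(\omega)|=|\mathsf E\eta_1(e^{i\omega\eta_1}-1)|\le\sqrt2\rho(\omega)$, and $\hat F,\hat F'$ are bounded. So the derivative of the transform has norm at most $C\rho^{-2}$. By Plancherel's identity, Lemma A.1 and (A.5),

$$\int y^2\,\mathrm{tr}\,\Gamma(y)dy\le C\int_1^{2T}\rho^{-4}\le C_j(\theta\sqrt n)^3.$$

Thus the measure $(\theta\sqrt n)^{-1}\mathrm{tr}\,\Gamma(y)dy$ has bounded mass and second moment $o(n)$.

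The martingale $\bar M(a)=(n\theta)^{-1/2}M_{\lfloor na\rfloor}(x_n)$, $0\le a\le1$, has jumps $O(\theta^{1/2})$. Using $\Gamma=\Gamma*\chi_{4T}$, and then Lemmas A.4 and A.2, we get

$$\langle\bar M\rangle(a)=\frac1{\theta\sqrt n}\int\Gamma(y)\,\ell_{4T}(\lfloor na\rfloor,x_n+y)dy+O(\theta)=\Sigma_j\,\ell_1(\lfloor na\rfloor,0)+o_P(1).$$

Brackets are monotone, so $\langle\bar M\rangle\Rightarrow\Sigma_j\mathcal L(\cdot,0)$ as a process, jointly with the convergence of the walk to $W$.

*Step 4: the limit.* We follow the method of Papanicolaou, Stroock and Varadhan (1977). Martingales with uniformly vanishing jumps, whose brackets converge weakly to a continuous process, are tight. Each joint limit is a continuous local martingale with that bracket (Jacod and Shiryaev, 2003, Sections VI.4, VI.6 and IX.1).

Let $(W,M)$ be a joint limit of the rescaled walk and $\bar M$. The rescaled walks are $L^2$-bounded martingales for the same filtration as $\bar M$, so $W$ is a martingale for the joint filtration. Since $d\mathcal L(\cdot,0)$ is singular with respect to Lebesgue measure, the Kunita–Watanabe inequality gives $\langle W,M\rangle=0$. Knight's theorem (Revuz and Yor, 1999, Section V.1) states that orthogonal continuous local martingales are time changes, by their brackets, of independent Brownian motions. Apply it to $W$ and the two components of $\Sigma_j^{-1/2}M$. With $L=\mathcal L(1,0)$, we obtain

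$$(\Lambda_n,\bar M(1))\xrightarrow d(L,L^{1/2}\mathcal Z_j),$$

where $\mathcal Z_j\sim\mathsf N(0,\Sigma_j)$ is independent of $L$.

By Lemma A.3 and (A.4),

$$\theta^{-1/2}\xi(x_n)-\bar M(1)=\theta^{-1/2}\sum_{i>j}H(f^{[i]},x_n)+o_P(1).$$

By Lemma A.5, the first term on the right, restricted to $\Omega_R$, has sub-Gaussian norm at most $CR^{1/2}2^{-cj}$. Let $n$, $j$ and $R$ tend to infinity in that order, with $\Sigma_j\to\Sigma$. □

**Proof of Proposition 5.** Measure lengths in units of $h$. For $R>1$, the functions

$$r_+(y)=e^{-y^2/R^2},\qquad r_-(y)=\frac{Re^{-R^2y^2}-e^{-y^2}}{R-1}$$

have non-negative Fourier transforms and so are correlation functions. We have $r_-(y)\le e^{-R^2y^2}$, and $r_-<0$ outside a neighbourhood of zero that shrinks as $R$ grows. Recall that $r\ge0$ and $1-r(y)\asymp y^2$ on $[-2A,2A]$. For a large fixed $R$, both $r_+-r$ and $r-r_-$ are therefore at least $c(1-r)$ on $[-2A,2A]$, and $r_-\le0\le r_+$ elsewhere. By (5.1), for each $\epsilon\in(0,1)$ and large $n$,

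$$(1-\epsilon)r+\epsilon r_-\le r_n\le(1-\epsilon)r+\epsilon r_+.\tag{B.3}$$

We use two facts from Leadbetter, Lindgren and Rootzén (1983, Chapters 7 and 12). They concern a continuous standardized stationary Gaussian process whose correlation is $1-\kappa y^2+o(y^2)$ at zero and less than one elsewhere. By Rice's formula, it exceeds $u$ somewhere on $[0,D]$ with probability at most

$$\bar\Phi(u)+D\kappa^{1/2}e^{-u^2/2}/(\pi\sqrt2).$$

By Pickands' theorem, for fixed $D$ this probability is asymptotic to the second term as $u\to\infty$.

Slepian's inequality and (B.3) now give (5.2). Letting $\epsilon\to0$, they also show that $\mathsf P(\sup_I\widetilde G_n>u)\sim D\Psi(u)$, uniformly over intervals $I$ of fixed length $D$.

If $\widetilde G_n$ exceeds $u$ and falls below $-u$ on $I$, then some increment exceeds $2u$. For large $n$ the increments have variance at most 3, and the expectation of their supremum is bounded. By Borell's inequality this event has probability at most $\exp[-(2u-C)^2/6]=o(\Psi(u))$. Hence $\mathsf P(\sup_I|\widetilde G_n|>u)\sim2D\Psi(u)$.

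Divide the range into blocks of length $D$ separated by gaps of length $2A$. The blocks are independent, so the probability of no exceedance on them tends to $\exp[-2e^{-z}D/(D+2A)]$. The gaps and the final incomplete block have total exceedance probability at most $4Ae^{-z}/(D+2A)+o(1)$. Let $D\to\infty$. □

## References

Berkes, I. and Borda, B. (2023). Random walks on the circle and Diophantine approximation. *Journal of the London Mathematical Society* **108**, 409–440.

Bickel, P. J. and Rosenblatt, M. (1973). On some global measures of the deviations of density function estimates. *The Annals of Statistics* **1**, 1071–1095.

Bobkov, S. G. (2018). Central limit theorem and Diophantine approximations. *Journal of Theoretical Probability* **31**, 2390–2411.

Breuillard, E. (2005). Distributions diophantiennes et théorème limite local sur $\mathbb R^d$. *Probability Theory and Related Fields* **132**.

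Chan, N. and Wang, Q. (2014). Uniform convergence for nonparametric estimators with non-stationary data. *Econometric Theory* **30**, 1110–1133.

Duffy, J. A. (2016). A uniform law for convergence to the local times of linear fractional stable motions. *The Annals of Applied Probability* **26**, 45–72.

Duffy, J. A. (2017). Uniform convergence rates over maximal domains in structural nonparametric cointegrating regression. *Econometric Theory* **33**, 1387–1417.

Engle, R. and Granger, C. W. J. (1987). Cointegration and error correction: representation, estimation and testing. *Econometrica* **55**, 251–276.

Freedman, D. A. (1975). On tail probabilities for martingales. *The Annals of Probability* **3**, 100–118.

Garsia, A. M. (1973). *Martingale Inequalities: Seminar Notes on Recent Progress*. Benjamin, Reading.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press, New York.

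Jacod, J. and Shiryaev, A. N. (2003). *Limit Theorems for Stochastic Processes*, 2nd edition. Springer, Berlin.

Jeganathan, P. (2004). Convergence of functionals of sums of r.v.s to local times of fractional stable motions. *The Annals of Probability* **32**, 1771–1795.

Komlós, J., Major, P. and Tusnády, G. (1976). An approximation of partial sums of independent RV's, and the sample DF. II. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **34**, 33–58.

Leadbetter, M. R., Lindgren, G. and Rootzén, H. (1983). *Extremes and Related Properties of Random Sequences and Processes*. Springer, New York.

Li, D., Liu, W., Wang, Q. and Wu, W. B. (2017). Simultaneous confidence bands in nonlinear regression models with nonstationarity. *Statistica Sinica* **27**, 1385–1400.

Low, M. G. (1997). On nonparametric confidence intervals. *The Annals of Statistics* **25**, 2547–2554.

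Major, P. (1976). The approximation of partial sums of independent RV's. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **35**, 213–220.

Papanicolaou, G. C., Stroock, D. and Varadhan, S. R. S. (1977). Martingale approach to some limit theorems. In *Papers from the Duke Turbulence Conference*. Duke University, Durham.

Revuz, D. and Yor, M. (1999). *Continuous Martingales and Brownian Motion*, 3rd edition. Springer, Berlin.

Wang, Q. and Phillips, P. C. B. (2009). Asymptotic theory for local time density estimation and nonparametric cointegrating regression. *Econometric Theory* **25**, 710–738.
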